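# On the critical smoothness for approximation with undersampled wave packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best $m$-term approximation in $L_p(\mathbb R^d)$, $1<p<\infty$, from the system $\{\psi(2^j\cdot-k/2^K)\}$. Here $\psi$ runs through finitely many wave packets, obtained by finite filters from a compactly supported, Hölder continuous refinable function with a finite mask. For large $K$, Borup and Nielsen described the approximation classes of such systems in terms of Besov spaces. We determine how much of this description survives as $K\to-\infty$. If some wave packet has nonzero integral, it holds for smoothness below $(c_*-o(1))2^{Kd}$ and fails above $(c_*+o(1))2^{Kd}$, where $c_*>0$ is given by an explicit extremal problem.

As an application of the method, we show that the same asymptotic threshold decides whether the system spans the fractional Sobolev spaces. If all the wave packets have integral zero, the system does not even span $L_p(\mathbb R^d)$ when $K$ is sufficiently negative.

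## 1. Introduction

Wavelets, framelets and spline dictionaries are usually built from a refinable function. Throughout this paper $\phi$ is compactly supported on $\mathbb R^d$, Hölder continuous of some order $s\in(0,1]$, and equal to a finite linear combination of the functions $\phi(2\cdot-k)$, $k\in\mathbb Z^d$. A *wave packet* is a function

$$\psi=\sum_{k\in\mathbb Z^d} b_k\,\phi(2\cdot-k)\tag{1.1}$$

with a finite filter $\{b_k\}$. For a finite set $\Psi$ of wave packets and $K\in\mathbb Z$, Borup and Nielsen [2] consider the dictionary

$$X_K(\Psi):=\{\psi(2^j\cdot-k/2^K): j\in\mathbb Z,\ k\in\mathbb Z^d,\ \psi\in\Psi\}.$$

It is oversampled for $K>0$ and undersampled for $K<0$. Our purpose is to find out how far $K$ can be lowered in their results.

Fix $1<p<\infty$. For a dictionary $X$, let $\Sigma_m(X)$ be the set of complex linear combinations of at most $m$ of its elements, and put $\sigma_m(f,X):=\inf_{S\in\Sigma_m(X)}\|f-S\|_p$. For $\alpha>0$ and $0<q\le\infty$, the class $\mathcal A^{\alpha/d}_q(L_p,X)$ is defined by the quasi-norm

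$$\|f\|_p+\big\|\{m^{\alpha/d-1/q}\sigma_m(f,X)\}_{m\ge1}\big\|_{\ell_q}.$$

For $\gamma>0$ and $1/\tau=\gamma/d+1/p$, let $B^\gamma$ be the space with quasi-norm $\|f\|_p+|f|_{B^\gamma_\tau(L_\tau)}$, where the Besov seminorm is defined by moduli of smoothness. The question is when

$$\mathcal A^{\alpha/d}_q\big(L_p,X_K(\Psi)\big)=(L_p,B^\gamma)_{\alpha/\gamma,q}.\tag{1.2}$$

The space on the right does not depend on the choice of $\gamma>\alpha$, and it is the approximation class of any sufficiently regular wavelet basis, see [7, 8].

In [2, Theorem 3.2], (1.2) is obtained for a wide class of wave packets when $K$ exceeds a threshold $K_0$. For $\Psi=\{\phi\}$ the underlying Jackson inequality holds already at $K=0$ [2, Corollary 3.5]. Jackson inequalities for more general generators are given in [3]. These results do not say what happens when the translation lattice is made sparse.

Completeness need not be lost in that case. Filippov and Oswald [10] and Bui and Laugesen [4] showed that a well localized generator with nonzero integral spans $L_p$ for every lattice. For Sobolev spaces, the spanning results of [5] assume Strang–Fix conditions, which fail for a sparse lattice. We know of no earlier work that determines the rate of $m$-term approximation for such systems.

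The answer involves the finer dilates of the wave packets about a single point. Put

$$G:=\operatorname{span}\{\psi(2^i\cdot): i\ge0,\ \psi\in\Psi\},$$

and

$$\kappa:=\sup_{g\in G}\int_{\mathbb R^d}\big(1-|1-g|^p\big)\,dx,\qquad c_*:=\frac{(1-2^{-d})\,\kappa}{p\log 2}.\tag{1.3}$$

The number $\kappa$ is finite, since the functions in $G$ are supported in a common compact set. It is positive exactly when some $\psi\in\Psi$ has nonzero integral. One direction follows by taking for $g$ a small multiple of $\psi$, and the other from $|1-g|^p\ge1-p\operatorname{Re}g$.

Our main result is that, when $c_*>0$, the smoothness $\alpha$ at which (1.2) stops being true is

$$(c_*+o(1))\,2^{Kd},\qquad K\to-\infty .$$

The precise statement is Theorem 4.2. Above this value the failure is exhibited by one function in $C_c^\infty$, independent of $K$. For the centred hat function in $L_2(\mathbb R)$ we find $c_*=(13-\sqrt7)/(24\log2)$. The result is asymptotic, and we do not compute the threshold for an individual $K$.

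In Section 2 we prove the Jackson inequality. We use the idea of Filippov and Oswald of repeatedly removing a small fraction of the norm, and we optimize this fraction. Section 3 contains the main step, a lower bound showing that no choice of $m$ terms and coefficients does better to first order. In Section 4 we add a Bernstein inequality and obtain Theorem 4.2. We then treat density in Sobolev spaces and wave packets with integral zero.

## 2. Jackson inequalities for undersampled wave packets

In this section we prove a Jackson inequality for $X_K(\Psi)$ below the critical smoothness. We begin with notation used in the rest of the paper.

Let $K\le0$, and put
$$\varepsilon:=2^K,\qquad \mu:=(1-2^{-d})\kappa=pc_*\log2 .$$
Distances are measured in the maximum norm. Fix a power of two $R\ge1$ such that every $\psi\in\Psi$, and hence every $g\in G$, is supported in $U:=[-R,R]^d$.

Let $Z_n:=2^{-n}\mathbb Z^d$. The elements of $X_K(\Psi)$ are the functions
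$$\psi\big(2^n(\cdot-z)/\varepsilon\big),\qquad n\in\mathbb Z,\ z\in Z_n,\ \psi\in\Psi .$$
We regard them as an indexed family and call $z$ the *centre* of the element. The *generation* $n(z)$ of a dyadic point $z\ne0$ is the least $n$ with $z\in Z_n$. The elements centred at $z$ span the space

$$G_z:=\{g(2^{n(z)}(\cdot-z)/\varepsilon):g\in G\},$$

whose members are supported in $U_z:=z+\varepsilon2^{-n(z)}U$.

Dyadic cubes are closed, and partitions are understood up to null sets. A cube $P$ of side $2^{-l}$ has *level* $l=l(P)$. We write $\|F\|_A:=\|F\|_{L_p(A)}$. Let $V_0(P)$ be the span of the restrictions to $P$ of the functions $\phi(2^{l+1}R\,\cdot-k)$, $k\in\mathbb Z^d$. Its dimension $N$ is finite and independent of $P$. Let $V(P)$ be the sum of $V_0(P)$ and the polynomials of degree at most $N$. Thus $V(P)$ contains the constants, and it contains a polynomial outside $V_0(P)$.

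By refinability, $V(P)$ restricts into $V(P')$ for every dyadic $P'\subset P$, and

$$\psi(2^j\cdot-k)|_P\in V_0(P)\qquad\text{if }\psi\in\Psi,\ k\in\mathbb Z^d,\ 2^j\le R2^{l(P)}.\tag{2.1}$$

All the spaces $V(P)$ are affine copies of one finite-dimensional space. Hence, with $l=l(P)$,

$$\sup_P|F|+2^{-ls}\sup_{x\ne y\in P}\frac{|F(x)-F(y)|}{|x-y|^s}\le C2^{ld/p}\|F\|_P,\qquad F\in V(P).\tag{2.2}$$

Put $\gamma_0:=\min\{s,\,1/p,\,d(1-1/p)\}$, and let $\mathcal H$ be the dictionary of indicator functions of dyadic cubes. We recall the following consequence of the Jackson inequality for the Haar system, see [8] and [7, Section 7].

**Theorem 2.1.** *If $0<\gamma<\gamma_0$, then $\sigma_m(f,\mathcal H)\le Cm^{-\gamma/d}\|f\|_{B^\gamma}$ for $f\in B^\gamma$ and $m\ge1$.*

The first lemma is a version of the decomposition into dyadic rings used in [6].

**Lemma 2.2.** *Let $0<\tau<p$ and $u=\sum_{i=1}^mF_i\chi_{Q_i}$, where the $Q_i$ are dyadic cubes and $F_i\in V(Q_i)$. Then $\bigcup Q_i$ has a finite partition into dyadic cubes $P$ such that $u|_P\in V(P)$ and*
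$$\Big(\sum_P\|u\|_P^\tau\Big)^{1/\tau}\le Cm^{1/\tau-1/p}\|u\|_p .$$

*Proof.* Consider the finite forest of dyadic cubes which contain some $Q_i$ and are contained in some $Q_{i'}$. Mark the $Q_i$ and the cubes having at least two children in the forest. At most $2m$ cubes are marked.

If $Q'$ is a dyadic child of a marked cube, then either $Q'$ contains a unique maximal marked cube $Q''$, or it contains no marked cube and we put $Q''=\emptyset$. The rings $A=Q'\setminus Q''$ partition $\bigcup Q_i$, and there are at most $2^{d+1}m$ of them. On $A$ the function $u$ agrees with some $F\in V(Q')$.

Divide $A$ into its maximal dyadic cubes $P$. There are fewer than $2^d$ of each level. If $|Q''|/|Q'|$ is smaller than a suitable constant, (2.2) gives $\|F\|_{Q'}\le2\|F\|_A$, and then
$$\|u\|_P\le C(|P|/|Q'|)^{1/p}\|u\|_A.$$
Otherwise the number of cubes $P$ is bounded. In both cases $\sum_{P\subset A}\|u\|_P^\tau\le C\|u\|_A^\tau$. Hölder's inequality over the rings completes the proof. □

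The next lemma accounts for the factor $1-2^{-d}$ in (1.3).

**Lemma 2.3.** *Let $l(P)=0$, $F\in V(P)$ and $\|F\|_P=1$. Then, uniformly in $P$, $F$ and $T\in\mathbb N$,*
$$\sum_{z\in Z_T\cap\operatorname{int}P}2^{-dn(z)}|F(z)|^p=(1-2^{-d})T+O(1).$$
*In particular, $\sum_{z\in Z_T\cap\operatorname{int}P}|U_z|\le CT\varepsilon^d$.*

*Proof.* By (2.2), the Riemann sums $r_n:=2^{-nd}\sum_{z\in Z_n\cap\operatorname{int}P}|F(z)|^p$ satisfy $r_n=1+O(2^{-ns})$ for $n\ge0$. Interior dyadic points have generation at least $1$, and those of generation $n$ contribute $r_n-2^{-d}r_{n-1}$. Now sum over $1\le n\le T$. The last assertion is the case $F=1$. □

We can now describe one step of the approximation.

**Proposition 2.4.** *Let $0<c<c_*$, let $\varepsilon$ be sufficiently small, and put $\beta:=c\varepsilon^d$. There are $\rho<1$ and $M\in\mathbb N$ with the following property. For every dyadic cube $P$ and $F\in V(P)$, there are $S\in\Sigma_M(X_K(\Psi))$ supported in $P$ and a finite partition of $P$ into dyadic cubes $P'$ such that $(F-S)|_{P'}\in V(P')$ and*
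$$\sum_{P'}2^{\beta p\,l(P')}\|F-S\|_{P'}^p\le\rho\,2^{\beta p\,l(P)}\|F\|_P^p .\tag{2.3}$$

*Proof.* By dilation and homogeneity we may assume that $l(P)=0$ and $\|F\|_P=1$. Choose $g\in G$ such that
$$\kappa':=\int(1-|1-g|^p)\,dx\quad\text{satisfies}\quad\mu':=(1-2^{-d})\kappa'>pc\log2 .$$
Suppose that $g$ involves only dilates $\psi(2^i\cdot)$ with $i\le i_0$. We shall first choose a large integer $T$, and then take $\varepsilon$ small depending on $T$. The constants in this proof depend on neither.

Let $\Gamma:=Z_T\cap\operatorname{int}P$ and
$$S:=\sum_{z\in\Gamma}F(z)\,g\big(2^{n(z)}(\cdot-z)/\varepsilon\big).$$
For small $\varepsilon$, the cubes $U_z$, $z\in\Gamma$, are disjoint and lie in $P$. In particular $|F-S|\le C$. On $U_z$ we have $F=F(z)+O(\varepsilon^s)$, so
$$\int_{U_z}\big(|F|^p-|F-S|^p\big)\,dx=\varepsilon^d2^{-dn(z)}\big(\kappa'|F(z)|^p+O(\varepsilon^s)\big).$$
If $T\varepsilon^s\le1$, Lemma 2.3 gives
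$$\|F-S\|_P^p\le1-\varepsilon^d(\mu'T-C).\tag{2.4}$$

Put $J:=T+|K|+i_0$. Start with the cubes of level $T$ in $P$, and keep subdividing every cube of level less than $J$ which meets some $U_z$, $z\in\Gamma$. For each resulting cube $P'$, either $S=0$ on $P'$ or $l(P')=J$. Thus $(F-S)|_{P'}\in V(P')$ by (2.1).

Let $l(x)$ be the level of the resulting cube containing $x$. For $0\le i<J-T$,
$$|\{x\in P:l(x)>T+i\}|\le C\sum_{z\in\Gamma}\big(2^{-(T+i)d}+|U_z|\big)\le C(2^{-id}+T\varepsilon^d).$$
For small $\varepsilon$ we have $T\varepsilon^d(J-T)\le1$ and $\beta p(J-T)\le1$. Since $2^t-1\le t$ on $[0,1]$, it follows that
$$\int_P\big(2^{\beta p(l(x)-T)}-1\big)dx\le\beta p\int_P(l(x)-T)\,dx\le C\varepsilon^d .$$
Together with (2.4) and $|F-S|\le C$, this bounds the left side of (2.3) by
$$2^{\beta pT}\big(1-\varepsilon^d(\mu'T-C)\big)\le\exp\Big(-\varepsilon^d\big((\mu'-pc\log2)T-C\big)\Big).$$
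This is less than $1$ if $T$ is large enough. □

Iteration gives the Jackson inequality.

**Proposition 2.5.** *Let $0<c<c_*$ and let $K$ be sufficiently negative. For $0<\gamma<c2^{Kd}$ there is a constant $C$, which may depend on $K$, such that*
$$\sigma_m(f,X_K(\Psi))\le Cm^{-\gamma/d}\|f\|_{B^\gamma},\qquad m\ge1,\ f\in B^\gamma .$$

*Proof.* We may assume that $\beta:=c\varepsilon^d<\gamma_0$. Put $1/r:=\beta/d+1/p$. Hölder's inequality, (2.3) and $\sum|P'|=|P|$ give
$$\sum_{P'}\|F-S\|_{P'}^r\le\Big(\sum_{P'}2^{\beta p\,l(P')}\|F-S\|_{P'}^p\Big)^{r/p}|P|^{1-r/p}\le\rho_1\|F\|_P^r,\tag{2.5}$$
where $\rho_1:=\rho^{r/p}<1$.

Let $0\ne u\in\Sigma_n(\mathcal H)$. Take the partition from Lemma 2.2 with exponent $r$, and put $B:=\sum_P\|u\|_P^r$. Fix $\delta>0$, and regard $u$ as the initial residual. Whenever the current residual $F$ satisfies $\|F\|_P>\delta$ on a cube of the current partition, subtract the function $S$ and subdivide $P$ as in Proposition 2.4.

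By (2.5), each step lowers $\sum_P\|F\|_P^r$ by at least $(1-\rho_1)\delta^r$. The process therefore stops after at most $B\delta^{-r}/(1-\rho_1)$ steps, and the final residual satisfies $\|F\|_p^p\le\delta^{p-r}B$. With $\delta^r=MB/((1-\rho_1)m)$ we obtain
$$\sigma_m(u,X_K(\Psi))\le Cm^{-\beta/d}B^{1/r}\le C(n/m)^{\beta/d}\|u\|_p .\tag{2.6}$$

Now let $\|f\|_{B^\gamma}=1$. By Theorem 2.1 there are $f_\nu\in\Sigma_{2^\nu}(\mathcal H)$, $\nu\ge0$, with $\|f-f_\nu\|_p\le C2^{-\nu\gamma/d}$. Put $f_{-1}:=0$ and fix $0<\eta<1-\gamma/\beta$. For $0\le\nu\le n$, apply (2.6) to $f_\nu-f_{\nu-1}$ with $\lceil2^{n-\eta(n-\nu)}\rceil$ terms. Altogether we use at most $C2^n$ terms, and we approximate $f$ with error at most
$$C2^{-n\gamma/d}+C\sum_{\nu=0}^n2^{-(n-\nu)(1-\eta)\beta/d}\,2^{-\nu\gamma/d}\le C2^{-n\gamma/d}.$$
The result follows from the monotonicity of $\sigma_m$. □

## 3. Lower bounds for undersampled wave packets

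In this section we show that the constant $c_*$ in Proposition 2.5 cannot be increased. An arbitrary approximant may have very large coefficients which cancel between scales, and it may place its terms very unevenly. We handle this by induction over a family of cubes that stay away from the centres of earlier generations. The case $c_*=0$ is allowed.

Assume that $2R\varepsilon<1$, and let $T\ge3$ be an integer. Call a dyadic cube $P$ of level $l$ *free* if $P\cap Z_{l-2}=\emptyset$. For a free cube $P$, put
$$\Gamma(P):=P\cap Z_{l+T-2}.$$
The *successors* of $P$ are the maximal cubes among the free subcubes of $P$ of level at least $l+T$. They contain no point of $\Gamma(P)$.

**Lemma 3.1.** *Let $P$ be a free cube of level $l$.*

*(i) Every element of $X_K(\Psi)$ centred in $Z_{l-2}$ restricts to a member of $V_0(P)$. If $z$ is a dyadic point outside $Z_{l-2}\cup P$, then $U_z\cap P=\emptyset$.*

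*(ii) The successors partition $P$. If $P'$ is a successor and $z\in P$ is a dyadic point, then*
$$G_z|_{P'}\subset V_0(P')\ \text{ if }z\in\Gamma(P),\qquad U_z\cap P'=\emptyset\ \text{ if }z\notin\Gamma(P)\cup P'.$$

*Proof.* (i) A point $z\in Z_{l-2}$ has distance at least $2^{-l}$ from $P$. If $\psi(2^j(\cdot-z))$ does not vanish identically on $P$, then $R2^{-j}\ge2^{-l}$, and (2.1) applies. If $n:=n(z)\ge l-1$ and $z\notin P$, then
$$\operatorname{dist}(z,P)\ge2^{-\max(n,l)}\ge2^{-n-1}>R\varepsilon2^{-n}.$$

(ii) A cube of level $k$ contains exactly one point of $Z_{k-1}$, which is a vertex. Its dyadic child at that vertex is not free, and its other children are free. A subcube of $P$ of level $l+T$ which is not free has a vertex $y\in\Gamma(P)$. Repeated subdivision towards $y$ partitions it into successors, and each such successor $P'$ lies within distance $2^{1-l(P')}$ of $y$. Hence the successors partition $P$.

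Let $P'$ be a successor of level $l'$. Since $\Gamma(P)\subset Z_{l'-2}$, the remaining assertions follow from (i) applied to $P'$, except when $l+T-2<n(z)\le l'-2$. In that case $l'>l+T$, so $P'$ lies within distance $2^{1-l'}\le2^{-n(z)-1}$ of a point $y\in\Gamma(P)$. Since $|z-y|\ge2^{-n(z)}$, we get $\operatorname{dist}(z,P')\ge2^{-n(z)-1}$, and $U_z$ misses $P'$. □

We first bound the gain that is possible with $T$ consecutive generations.

**Proposition 3.2.** *There is a constant $C_0$, independent of $T$, such that the following holds when $\varepsilon$ is sufficiently small depending on $T$. If $P$ is free, $F\in V(P)$ and $S\in\sum_{z\in\Gamma(P)}G_z$, then*
$$\|F-S\|_P^p\ge\big(1-\varepsilon^d(\mu T+C_0)\big)\|F\|_P^p .\tag{3.1}$$
*Moreover, $\sum_{z\in\Gamma(P)}|U_z|\le C_0T\varepsilon^d|P|$.*

*Proof.* Normalize so that $l(P)=0$ and $\|F\|_P=1$. All dyadic points of $P$ have generation at least $-1$. Thus, for small $\varepsilon$, the cubes $U_z$, $z\in\Gamma(P)$, are disjoint, and those with $z\in\operatorname{int}P$ lie in $P$.

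There are at most $C2^{n(d-1)}$ points of generation $n$ on $\partial P$. The cubes $U_z$ with $z\in\partial P$ therefore have total measure $O(\varepsilon^d)$. With Lemma 2.3, this proves the last assertion. By (2.2), it also shows that these cubes contribute at most $C\varepsilon^d$ to $\int_P(|F|^p-|F-S|^p)$.

For an interior point $z$, put $F_z(y):=F(z+\varepsilon2^{-n(z)}y)$, $y\in U$. Then
$$\int_{U_z}\big(|F|^p-|F-S|^p\big)\,dx\le\varepsilon^d2^{-dn(z)}\Big(\|F_z\|_U^p-\operatorname{dist}_{L_p(U)}(F_z,G)^p\Big).$$
If $F_z$ is replaced by the constant $F(z)$, the last bracket equals $\kappa|F(z)|^p$. Both the norm and the distance to $G$ are $1$-Lipschitz on $L_p(U)$, so by (2.2) the replacement changes the bracket by $O(\varepsilon^s)$. Taking $T\varepsilon^s\le1$ and summing by Lemma 2.3, we obtain (3.1). □

The cube $P_0:=[1,2]^d$ is free. Fix $f_0\in C_c^\infty(\mathbb R^d)$ which agrees on $P_0$ with a polynomial in $V(P_0)\setminus V_0(P_0)$, normalized so that
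$$\operatorname{dist}_{L_p(P_0)}\big(f_0,V_0(P_0)\big)=2 .$$
This function does not depend on $K$.

**Proposition 3.3.** *Let $c>c_*$. For all sufficiently negative $K$,*
$$\sigma_m(f_0,X_K(\Psi))\ge m^{-c2^{Kd}/d},\qquad m\ge1 .$$

*Proof.* Put $\theta:=pc\varepsilon^d/d$ and $D:=2^{Td}/T$. The integer $T$ will be chosen below, independently of $\varepsilon$. Define a decreasing function on the nonnegative integers by
$$\Omega(0):=1,\qquad\Omega(w):=(Dw)^{-\theta}\quad(w\ge1).$$

Fix a finite set $\Lambda$ of nonzero dyadic points and functions $g_z\in G_z$, $z\in\Lambda$. For a free cube $P$, let $S_P:=\sum_{z\in\Lambda\cap P}g_z$. A centre may lie on the boundary of several cubes, so we count centres with weights:
$$w(P):=\sum_{z\in\Lambda}\ \lim_{t\to0}t^{-d}\big|P\cap(z+[-t,t]^d)\big| .$$
Each $z\in\Lambda\cap P$ contributes an integer between $1$ and $2^d$, and the other points contribute $0$. Summing over the successors of $P$, we have $\sum_{P'}w(P')\le w(P)$.

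We claim that
$$\|F-S_P\|_P^p\ge\Omega(w(P))\,\|F\|_P^p\qquad\text{for all free }P\text{ and all }F\in V(P).\tag{3.2}$$
This is trivial if $w(P)=0$, which is the case for all free cubes of sufficiently high level. We argue by downward induction on the level. Suppose that $w:=w(P)\ge1$ and $\|F\|_P=1$, and put
$$F':=F-\sum_{z\in\Lambda\cap\Gamma(P)}g_z .$$
By Lemma 3.1, on each successor $P'$ we have $F'|_{P'}\in V(P')$ and $F-S_P=F'-S_{P'}$.

Call $P'$ *heavy* if $w(P')>w/D$, and *light* otherwise. For every successor $\Omega(w(P'))\ge\Omega(w)$, and for a light one
$$\Omega(w(P'))\ge w^{-\theta}=D^\theta\,\Omega(w).$$
The induction hypothesis therefore gives
$$\|F-S_P\|_P^p\ge\Omega(w)\Big(\|F'\|_P^p+(D^\theta-1)\sum_{P'\text{ light}}\|F'\|_{P'}^p\Big).\tag{3.3}$$

There are fewer than $D$ heavy successors, so their union has measure at most $D2^{-Td}|P|=|P|/T$. By Proposition 3.2, $F'=F$ outside a set of measure at most $C_0T\varepsilon^d|P|$. If $T^2\varepsilon^d\le1$, it follows from (2.2) that
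$$\sum_{P'\text{ light}}\|F'\|_{P'}^p\ge1-C_1/T,$$
with $C_1$ independent of $T$ and $\varepsilon$. We now use (3.1) and $D^\theta-1\ge\theta\log D$. For $T>C_1$, the bracket in (3.3) is at least
$$1+\varepsilon^d\Big[\,pc\Big(T\log2-\frac{\log T}{d}\Big)\Big(1-\frac{C_1}{T}\Big)-\mu T-C_0\Big].$$
Since $pc\log2>\mu$, we can fix $T$ so large that the expression in square brackets is positive. This proves (3.2) for all sufficiently small $\varepsilon$, uniformly in $\Lambda$ and the $g_z$.

Finally, let $S\in\Sigma_m(X_K(\Psi))$. Let $S'$ be the sum of its terms centred in $Z_{-2}$, and write $S-S'=\sum_{z\in\Lambda}g_z$ with $\#\Lambda\le m$ and $\Lambda\cap Z_{-2}=\emptyset$. By Lemma 3.1(i), the function $F:=(f_0-S')|_{P_0}$ belongs to $V(P_0)$ and has norm at least $2$, and $f_0-S=F-S_{P_0}$ on $P_0$. Since $w(P_0)\le2^dm$, (3.2) gives
$$\|f_0-S\|_p\ge2\,(2^dDm)^{-\theta/p}.$$
For small $\varepsilon$ we have $(2^dD)^{\theta/p}\le2$, and the proposition follows. □

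## 4. Approximation with undersampled systems

In this section we combine the two estimates to locate the range in which (1.2) holds, and then we turn to density. For $0<\beta<1$ and $1\le r<\infty$, let $W^\beta_r$ be the Sobolev space with norm $\|f\|_r+|f|_{W^\beta_r}$, where
$$|f|^r_{W^\beta_r}:=\iint\frac{|f(x)-f(y)|^r}{|x-y|^{d+\beta r}}\,dx\,dy .$$

Let $u=\sum_PF_P\chi_P$ be a finite sum over non-overlapping dyadic cubes, with $F_P\in V(P)$. If $\beta<\min\{s,1/r\}$, then
$$|u|^r_{W^\beta_r}\le C\sum_P2^{l(P)(\beta r+dr/p-d)}\|u\|_P^r .\tag{4.1}$$
Indeed, pairs $x,y$ in the same cube are handled by the Hölder estimate in (2.2). The remaining pairs contribute at most
$$C\sum_P\int_P|u(x)|^r\operatorname{dist}(x,\partial P)^{-\beta r}dx,$$
and here we use the supremum estimate in (2.2) and $\beta r<1$.

Bernstein inequalities for refinable dictionaries are due to Jia [11], see also [2, Proposition 3.1]. We need only small values of $\gamma$, for which there is a short proof under our hypotheses.

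**Proposition 4.1.** *If $K\le0$ and $0<\gamma<\gamma_0$, then $\|S\|_{B^\gamma}\le Cm^{\gamma/d}\|S\|_p$ for all $S\in\Sigma_m(X_K(\Psi))$.*

*Proof.* Let $1/\tau=\gamma/d+1/p$. Then $\tau>1$ and $\gamma<\min\{s,1/\tau\}$, and the Besov seminorm is equivalent to $|\cdot|_{W^\gamma_\tau}$. By (2.1), $S$ is a sum of at most $(2R)^dm$ functions $F\chi_Q$ with $F\in V(Q)$. Apply Lemma 2.2, and then (4.1) with $r=\tau$ and $\beta=\gamma$. The power of $2$ in (4.1) is then equal to $1$. □

We have now proved everything needed for the main result.

**Theorem 4.2.** *Let $\phi$ be a compactly supported, Hölder continuous refinable function with a finite mask. Let $\Psi$ be a finite set of wave packets (1.1), let $1<p<\infty$, and define $c_*$ by (1.3).*

*(a) If $0<c<c_*$, then for all sufficiently negative $K$ the identity (1.2) holds, with equivalent quasi-norms, for $0<\alpha<c2^{Kd}$ and $0<q\le\infty$.*

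*(b) If $c>c_*$, then for all sufficiently negative $K$ the identity (1.2) fails for every $\alpha>c2^{Kd}$ and every $0<q\le\infty$. In fact, the left side does not contain the function $f_0\in C_c^\infty(\mathbb R^d)$.*

*Proof.* (a) Take $K$ so negative that Proposition 2.5 applies and $c2^{Kd}<\gamma_0$. Choose $\gamma$ with $\alpha<\gamma<c2^{Kd}$. Propositions 2.5 and 4.1 are Jackson and Bernstein inequalities with the same exponent $\gamma/d$ for the pair $(L_p,B^\gamma)$. By the theorem of DeVore and Popov [9], these two inequalities imply (1.2) for $0<\alpha<\gamma$ and $0<q\le\infty$.

(b) The function $f_0$ belongs to every $B^\gamma$, and hence to the right side of (1.2). Every $f$ on the left side satisfies $\sigma_m(f,X_K(\Psi))=O(m^{-\alpha/d})$. Proposition 3.3 rules this out for $f_0$. □

*Remark 4.3.* Suppose that $c_*>0$. Since $X_K(\Psi)\subset X_{K+1}(\Psi)$, the same proof shows that for every $K\le0$ the identity (1.2) holds for all sufficiently small $\alpha$. Theorem 4.2 also shows that, for fixed $q$, the least $K$ for which (1.2) holds at smoothness $\alpha$ is
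$$\Big\lceil\frac1d\log_2\frac{\alpha}{c_*}+o(1)\Big\rceil,\qquad\alpha\to0 .$$

*Example 4.4.* Let $d=1$, $p=2$ and $\Psi=\{\phi\}$, where $\phi(x)=(1-|x|)_+$. The functions $\phi(2^i\cdot)$, $0\le i\le n$, span the even continuous linear splines supported in $[-1,1]$ with knots $0,\pm2^{-n},\dots,\pm\frac12,\pm1$. Let $e_n$ be the minimum of $\int_0^1|1-g|^2$ over this space. We may take $g$ real, and $e_0=1/4$. Splitting the integral at $1/2$ and writing $v=1-g(1/2)$, we find
$$e_{n+1}=\min_v\Big(\frac{1+v+v^2}{6}+\frac{e_nv^2}{2}\Big)=\frac16-\frac1{24(1+3e_n)} .$$
The sequence decreases to the positive root $(\sqrt7-1)/12$ of $24e^2+4e-1=0$. Hence
$$\kappa=\frac{13-\sqrt7}{6},\qquad c_*=\frac{13-\sqrt7}{24\log2}\approx0.622 .$$
Multiples of $\phi$ alone would give $3/2$ in place of $\kappa$. Thus the finer dilates about a centre do affect the critical smoothness.

The one-step estimates also determine which Sobolev spaces are spanned by $X_K(\Psi)$.

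**Theorem 4.5.** *Under the hypotheses of Theorem 4.2, the following statements hold.*

*(a) If $0<c<c_*$ and $K$ is sufficiently negative, then $\operatorname{span}X_K(\Psi)$ is dense in $W^\beta_p$ for $0<\beta\le c2^{Kd}$.*

*(b) If $c>c_*$ and $K$ is sufficiently negative, then $f_0$ is not in the closure of $\operatorname{span}X_K(\Psi)$ in $W^\beta_p$ for $c2^{Kd}\le\beta<s$.*

*Proof.* The spaces $W^\beta_p$ are continuously and densely nested. It is therefore enough to treat $\beta=c\varepsilon^d$, and we may assume that $\beta<\gamma_0$.

(a) Since $\beta<1/p$, the span of $\mathcal H$ is dense in $W^\beta_p$. Start with $\chi_Q\in\mathcal H$, and apply Proposition 2.4 to every cube of the current partition, $n$ times in succession. We obtain $u_n=\chi_Q-S_n$, with $S_n\in\operatorname{span}X_K(\Psi)$, and a partition of $Q$ such that $u_n|_P\in V(P)$ and
$$\sum_P2^{\beta p\,l(P)}\|u_n\|_P^p\le C_Q\,\rho^n .$$
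Hence $\|u_n\|_p\to0$, and $|u_n|_{W^\beta_p}\to0$ by (4.1).

(b) Fix $T$ with $\mu T+C_0<pcT\log2$. For small $\varepsilon$,
$$A:=\big(1-\varepsilon^d(\mu T+C_0)\big)^{-1/p}<2^{T\beta}.$$
Let $\mathcal P_0:=\{P_0\}$, and let $\mathcal P_{n+1}$ consist of the successors of the cubes in $\mathcal P_n$. Define
$$Y_n:=\{F\in L_p(P_0):F|_P\in V(P)\text{ for all }P\in\mathcal P_n\},$$
$$H_n:=\operatorname{span}\{g\chi_P:P\in\mathcal P_n,\ z\in\Gamma(P),\ g\in G_z\}.$$
By Lemma 3.1, $Y_n+H_n\subset Y_{n+1}$. Summing (3.1) over $\mathcal P_n$ gives
$$\|F\|_{P_0}\le A\|F+S\|_{P_0},\qquad F\in Y_n,\ S\in H_n .$$

Choose a linear functional $\lambda$ on $Y_0$ which vanishes on $V_0(P_0)$ and has $\lambda(f_0|_{P_0})=1$. Suppose that $\lambda$ has been defined on $Y_n$. By the last inequality, $F+S\mapsto\lambda(F)$ is well defined on $Y_n+H_n$, and its norm is at most $A\|\lambda\|_{Y_n^*}$. Extend it to $Y_{n+1}$ by the Hahn–Banach theorem. In this way we obtain a functional on $\bigcup Y_n$ which vanishes on every $H_n$ and satisfies $\|\lambda\|_{Y_n^*}\le CA^n$.

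Let $P\in\mathcal P_n$, let $z\in P$ be a dyadic point, and let $g\in G_z$. If $z\in\Gamma(P)$, then $g\chi_P\in H_n$. Otherwise, by Lemma 3.1(ii), $g\chi_P$ is the sum of $g\chi_{P'}$ over the at most $2^d$ successors containing $z$. This splitting can be repeated only finitely often, because a free cube containing $z$ has level at most $n(z)+1$. Together with Lemma 3.1(i), this shows that the restriction to $P_0$ of every dictionary element lies in some $Y_n$ and is annihilated by $\lambda$.

Let $S\in\operatorname{span}X_K(\Psi)$ and $u:=(f_0-S)|_{P_0}$. Then $u\in Y_k$ for some $k$, and $\lambda(u)=1$. Let $E_nu\in Y_n$ be obtained by averaging $u$ over the cubes of level $nT$. Jensen's inequality gives
$$\|u-E_nu\|_{P_0}\le C2^{-nT\beta}|f_0-S|_{W^\beta_p}.$$
Consequently,
$$1=\lambda(E_0u)+\sum_{n=1}^k\lambda(E_nu-E_{n-1}u)+\lambda(u-E_ku)\le C\|f_0-S\|_{W^\beta_p}\sum_{n\ge0}(A2^{-T\beta})^n .$$
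The series converges and $C$ does not depend on $S$, which proves (b). □

It remains to consider the case $c_*=0$, which includes wave packets obtained from high-pass filters. Here no part of (1.2) survives strong undersampling.

**Proposition 4.6.** *In addition to the hypotheses of Theorem 4.2, suppose that $\int\psi=0$ for all $\psi\in\Psi$ and that $2^KR\le1/16$. Then some nonzero, bounded, compactly supported function annihilates $X_K(\Psi)$. In particular, $\operatorname{span}X_K(\Psi)$ is not dense in $L_p$, and (1.2) fails for all $\alpha$ and $q$.*

*Proof.* We use a standard multiscale clustering argument. Put $\delta:=R\varepsilon\le1/16$. Form a graph on the dyadic points of generation at least $-1$ by joining $y$ and $z$ when $U_y\cap U_z\ne\emptyset$. We claim that if $\mathcal C$ is a connected set of vertices and $z\in\mathcal C$ has minimal generation, then
$$\bigcup_{y\in\mathcal C}U_y\subset z+2\delta2^{-n(z)}[-1,1]^d .\tag{4.2}$$

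It suffices to prove this for finite $\mathcal C$, and we use induction on $\#\mathcal C$. Let $\mathcal C'$ be a component of $\mathcal C\setminus\{z\}$, and let $y\in\mathcal C'$ have minimal generation. One of the cubes belonging to $\mathcal C'$ meets $U_z$, so the induction hypothesis gives
$$2^{-n(y)}\le|y-z|\le\delta2^{-n(z)}+2\delta2^{-n(y)} .$$
Thus $2^{-n(y)}\le2^{-n(z)}/4$. All the cubes belonging to $\mathcal C'$ therefore lie within distance $\delta2^{-n(z)}+4\delta2^{-n(y)}\le2\delta2^{-n(z)}$ of $z$. This proves (4.2).

The point $x_*:=(4/3,\dots,4/3)$ has distance $2^{-n}/3$ from $Z_n$ for every $n\ge-1$. For $n\ge1$, let $z_n\in Z_n$ be nearest to $x_*$. Then $n(z_n)=n$. If $-1\le n(y)<n$, then
$$|z_n-y|\ge\tfrac13\big(2^{-n(y)}-2^{-n}\big)\ge\tfrac162^{-n(y)}>2\delta2^{-n(y)} .$$
By (4.2), $z_n$ has minimal generation in its component $\mathcal C_n$. In particular, these components are distinct. The sets $A_n:=\bigcup_{y\in\mathcal C_n}U_y$ are therefore disjoint. They have positive measure, and they lie in $P_0$ by (4.2).

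Every cube $U_z$ with $n(z)\ge-1$ is either contained in $A_n$ or disjoint from it. Since the wave packets have integral zero, each $\chi_{A_n}$ annihilates all dictionary elements centred outside $Z_{-2}$. By Lemma 3.1(i), the other elements restrict to the $N$-dimensional space $V_0(P_0)$. A nontrivial linear combination of $\chi_{A_1},\dots,\chi_{A_{N+1}}$ annihilates this space, and hence all of $X_K(\Psi)$.

Finally, the left side of (1.2) lies in the closed span of $X_K(\Psi)$, whereas the right side is dense in $L_p$. □
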